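\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\,\mathrm{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Synthetic likelihood posteriors in misspecified models:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood replaces an intractable likelihood by a Gaussian
density whose moments are estimated from $m$ simulations. The main theorem of
Frazier, Nott and Drovandi states that, even under misspecification, the
resulting posterior has a Gaussian shape near each mode, with error $O_p(1/m)$
whenever $m\to\infty$. We show that this statement is false as printed, and
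give a one-page proof of a corrected version using only Taylor expansions. The
corrected error is the sum of a vanishing term that does not involve $m$, and
$1/m$ times a factor that measures the misfit of the summaries. A running
example shows that neither change can be omitted. The same argument gives the
global result for a single mode.

\medskip
\noindent\textbf{Keywords.} Synthetic likelihood. Model misspecification.
Bernstein--von Mises theorem. Laplace's method.
\end{abstract}

\section{Introduction}

When a model is easy to simulate but its likelihood cannot be evaluated,
inference is often based on summary statistics. Synthetic likelihood
\citep{wood} fits a Gaussian density to $m$ simulated summaries, and Bayesian
synthetic likelihood (BSL) combines this density with a prior \citep{price}.
\citet{fndk} study the large-sample behavior of BSL when the model can match the
observed summaries. \citet{fd} show by example that BSL is unreliable when it
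cannot, and point out that the Gaussian density is then evaluated in its noisy
tails.

Asymptotic theory for the second case is given by \citet{fnd}, hereafter FND.
Let $\theta_n$ be a local mode of the synthetic likelihood at sample size $n$,
let $t=\sqrt n(\theta-\theta_n)$, and let $-\Delta^{-1}$ be the limiting
Hessian. Theorem~1 of FND asserts that, whenever $m\to\infty$, the BSL posterior
given the summaries $S_n$ satisfies
\begin{equation}\label{eq:claim}
\left|\int_{\|t\|\le\gamma}\widehat\pi(t\mid S_n)\dt t
-\int_{\|t\|\le\gamma}\pi_\star(t)\dt t\right|=O_p(1/m)
\end{equation}
for every finite $\gamma$, where $\pi_\star(t)\propto N(t;0,\Delta)$. Several
modes must share the posterior mass, so we read this as
$\pi_\star(t)=w_nN(t;0,\Delta)$ for a weight $w_n$ that may depend on the data
but not on $\gamma$.\footnote{If $w_n$ could also depend on $\gamma$, the left
side of \eqref{eq:claim} could be made zero for any posterior.}

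Our aim is a simple proof of this result. \emph{We do not prove
\eqref{eq:claim} as printed, because it is false.} Our first contribution is a
short proof that the Gaussian shape holds, uniformly at the level of densities,
with error
\[
o_p(1)+O_p(e^{\rho_n/2}/m),
\]
where $\rho_n$ is the squared Mahalanobis distance between the observed
summaries and their model mean. The proof in FND passes through five lemmas,
which include a bound on the height of the normalized posterior and a variance
bound for quadratic forms, and through a root-existence theorem of \citet{yj}.
We use none of these. We expand the Gaussian density itself, and not its
logarithm, in the simulated moments, and we never estimate the normalizing
constant. Our second contribution is to show that both changes to the error are
needed, and that the exponential factor becomes polynomial for light-tailed
summaries.

The ingredients are classical. The expansion in $\theta$ is Laplace's method, as
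used for posteriors by \citet{chen} and \citet{miller}; see \citet{egea} for
Laplace approximations with several modes. Theorem~4 of \citet{miller} has a
concise proof, but concerns a single mode and does not address simulation error.
The expansion in the simulated moments is the usual bias calculation for a
smooth function of sample moments \citep[Chapter~27]{cramer}. Simulation errors
of order $1/m$ appear in \citet{fndk}, for matching summaries with sub-Gaussian
tails, and in \citet{fkjd}, for Gibbs measures with estimated losses at fixed
$n$. The latter authors also find that $m$ must generally grow with $n$, and
theirs is the closest precedent we know for our negative results.

\subsection*{Running example: bivariate normal location model}

The assumed model has independent observations from $N\{(\theta,0)^\top,I_2\}$,
with a uniform prior on $\Theta=[-1,1]$. The summary
$S_n=(S_{n,1},S_{n,2})^\top$ is the sample mean. The data are in fact
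independent draws from $N(b_\bullet,I_2)$, with $b_\bullet=(0,\sqrt2)^\top$. With
known moments, the log synthetic likelihood is
$-n\{(\theta-S_{n,1})^2+S_{n,2}^2\}/2$ plus a constant. Hence $\theta_n=S_{n,1}$
and $\Delta=1$. Nevertheless, with $m=n$ simulations the BSL posterior for $t$
converges to $N(0,2)$. The expected likelihood is dominated by rare simulations
whose sample covariance is too large, because these make the unmatched summary
look less extreme.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:asymp} states the
corrected theorems. Section~\ref{sec:m} examines the role of $m$, and
Section~\ref{sec:disc} concludes. All proofs are in the appendices.

\section{Synthetic likelihood and model misspecification}\label{sec:setup}

Let $S_n\in\mathbb R^d$ be the observed summary and $\pi$ a prior density on
$\Theta\subset\mathbb R^{d_\theta}$. A summary $S_n(z)$ simulated at $\theta$ has
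mean $b(\theta)$ and covariance $\Sigma_n(\theta)$. From $m=m(n)\to\infty$
independent simulations we form the sample mean $\widehat b_n(\theta)$ and the
unbiased sample covariance $\widehat\Sigma_n(\theta)$. With $N(x;\mu,\Sigma)$ the
normal density and $\E$ the expectation over simulations only, put
\[
g_n(\theta)=N\{S_n;b(\theta),\Sigma_n(\theta)\},\qquad
\widehat g_n(\theta)=\E\,N\{S_n;\widehat b_n(\theta),\widehat\Sigma_n(\theta)\}.
\]
The exact posterior is $\pi(\theta\mid S_n)\propto\pi(\theta)g_n(\theta)$. The
BSL posterior, which pseudo-marginal samplers target \citep{ar}, is
$\widehat\pi(\theta\mid S_n)\propto\pi(\theta)\widehat g_n(\theta)$. We take both
to be well defined.

It is convenient to standardize. At a given $\theta$, let
\[
u=\Sigma_n(\theta)^{-1/2}\{S_n-b(\theta)\},\qquad
X=\Sigma_n(\theta)^{-1/2}\{S_n(z)-b(\theta)\}.
\]
Let $\overline X$ and $\widehat A$ be the sample mean and covariance of $m$
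independent copies of $X$. Write $Y=(\overline X,\widehat A-I)$, and
$f_u(y)=N(u;\mu,I+A)$ for $y=(\mu,A)$ with $A$ symmetric. Then
\begin{equation}\label{eq:std}
g_n(\theta)=|\Sigma_n(\theta)|^{-1/2}f_u(0),\qquad
\widehat g_n(\theta)=|\Sigma_n(\theta)|^{-1/2}\,\E f_u(Y),\qquad \E Y=0.
\end{equation}

Suppose that $S_n$ converges to $b_\bullet$. Following \citet{marin} and FND, we
call the model misspecified if no $\theta$ gives $b(\theta)=b_\bullet$. At a
point $\theta_\star$ we measure the misfit by
\[
\rho_n=\{S_n-b(\theta_\star)\}^\top\Sigma_n(\theta_\star)^{-1}
\{S_n-b(\theta_\star)\}.
\]
Under the conditions of FND, $\rho_n=O_p(1)$ if $b(\theta_\star)=b_\bullet$, and
$\rho_n$ is of order $n$ otherwise.

\section{Asymptotic behavior of BSL}\label{sec:asymp}

We write $|A|$ for a determinant and $\|\cdot\|$ for the Euclidean norm of all
entries of a vector, matrix or pair. The positive constants $c$ and $C$ may
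change between uses. They may depend on $\gamma$, but not on $n$, $m$, $\theta$
or the data.

\subsection{Asymptotic behavior: multiple modes}

Let $M_n$ and $H_n$ be the gradient and Hessian of $n^{-1}\log g_n$. Fix a point
$\theta_\star$ and a closed ball $B\subset\mathrm{Int}(\Theta)$ centered at it.
Our conditions concern $B$ only, so there may be any number of other modes.

\begin{assumption}\label{a:smooth}
The function $\log g_n$ is twice continuously differentiable on $B$. For a
positive-definite $\Delta$, $M_n(\theta_\star)=o_p(1)$ and
$H_n(\theta_\star)=-\Delta^{-1}+o_p(1)$. With probability tending to one,
$\|H_n(\theta)-H_n(\theta_\star)\|\le C\|\theta-\theta_\star\|$ on $B$.
\end{assumption}

\begin{assumption}\label{a:prior}
The prior density is continuous on $B$, and $\pi(\theta_\star)>0$.
\end{assumption}

\begin{assumption}\label{a:sim}
For some $a>0$, all $\theta\in B$ and all large $n$:
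(i) $c\le|n\Sigma_n(\theta)|\le C$;
(ii) $\E\|X\|^4\le C$;
(iii) $\E\big[|\widehat A|^{-1/2}\,1\{|\widehat A|<a\}\big]\le e^{-m}$.
\end{assumption}

\begin{remark}\label{rem:ass}
Assumptions~\ref{a:smooth}, \ref{a:prior} and \ref{a:sim}(i) follow from those
of FND at every root of the limiting score for which $N(t;0,\Delta)$ is defined.
Assumption~\ref{a:sim}(ii) strengthens their fourth-moment condition by making
it uniform in $n$ and $\theta$. Assumption~\ref{a:sim}(iii) replaces their
Assumption~5(i), which asks that $c_1\le|n\widehat\Sigma_n(\theta)|\le c_2$. Read
as a sure bound, their condition implies ours. However, no sample covariance
obeys such a bound, since all $m$ draws fall in an arbitrarily small ball with
positive probability. If their condition is read as holding with probability
tending to one, then ours is an additional requirement. It holds whenever the
one-dimensional projections of $X$ have uniformly bounded densities
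(Lemma~\ref{lem:det}).
\end{remark}

The whole effect of simulation is contained in the following bound.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{a:sim}, for large $n$, all $\theta\in B$ and every value
of $S_n$,
\[
|\widehat g_n(\theta)-g_n(\theta)|\le C\epsilon_n\,g_n(\theta_\star),
\qquad\text{where }\epsilon_n=e^{\rho_n/2}/m .
\]
\end{lemma}

Given $\theta_n$, let $\widehat\pi(t\mid S_n)$ denote the BSL posterior density
of $t=\sqrt n(\theta-\theta_n)$.

\begin{theorem}[Asymptotic shape]\label{thm:one}
Let Assumptions~\ref{a:smooth}--\ref{a:sim} hold. There are
$\theta_n=\theta_\star+o_p(1)$ and random weights $w_n>0$ such that, for every
finite $\gamma>0$, with probability tending to one, $M_n(\theta_n)=0$ and
\begin{equation}\label{eq:main}
\sup_{\|t\|\le\gamma}\left|\frac{\widehat\pi(t\mid S_n)}{w_n}-N(t;0,\Delta)\right|
\le C(\eta_n+\epsilon_n),
\end{equation}
where $\eta_n=\eta_n(\gamma)=o_p(1)$ does not depend on $m$. If
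$\epsilon_n=o_p(1)$, then $w_n\le1+o_p(1)$, and $\pi_\star(t)=w_nN(t;0,\Delta)$
satisfies
\begin{equation}\label{eq:mainint}
\int_{\|t\|\le\gamma}|\widehat\pi(t\mid S_n)-\pi_\star(t)|\dt t
=O_p(\eta_n+\epsilon_n).
\end{equation}
For the exact posterior, the same statements hold with $\epsilon_n=0$ and
without Assumption~\ref{a:sim}.
\end{theorem}

\begin{remark}
The left side of \eqref{eq:mainint} bounds that of \eqref{eq:claim}. The
relative bound \eqref{eq:main} is stronger, as it describes the shape even of a
mode whose weight vanishes. If $\rho_n=O_p(1)$, the simulation error is
$O_p(1/m)$ for any $m\to\infty$, as FND claim. Suppose in addition that the
prior is Lipschitz on $B$ and that the two $o_p(1)$ terms in
Assumption~\ref{a:smooth} are $O_p(n^{-1/2})$. The proof then gives
$\eta_n=O_p(n^{-1/2})$, so \eqref{eq:claim} holds as printed when
$m=O(\sqrt n)$.
\end{remark}

\subsection{Asymptotic behavior: single mode}

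To obtain a counterpart of Theorem~2 of FND, we must also control the posterior
away from $\theta_\star$.

\begin{assumption}\label{a:global}
The set $\Theta$ is compact, and Assumption~\ref{a:sim} holds with $\Theta$ in
place of $B$. The map $b$ is continuous, $S_n=b_\bullet+o_p(1)$, and
$n\Sigma_n$ converges uniformly to a continuous positive-definite $\Sigma$. The
point $\theta_\star$ is the only minimizer over $\Theta$ of
$q(\theta)=\{b(\theta)-b_\bullet\}^\top\Sigma(\theta)^{-1}\{b(\theta)-b_\bullet\}$.
\end{assumption}

The proof in FND also uses the last condition. It does not follow from
uniqueness of the interior root of the score, because $q$ could be smallest on
the boundary.

\begin{theorem}[Single mode]\label{thm:two}
If Assumptions~\ref{a:smooth}--\ref{a:global} hold and
$\epsilon_n'=n^{(d_\theta+1)/2}\epsilon_n=o_p(1)$, then
\[
\int(1+\|t\|)\,|\widehat\pi(t\mid S_n)-N(t;0,\Delta)|\dt t
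=O_p(\eta_n'+\epsilon_n'),
\]
where $\eta_n'=o_p(1)$ does not depend on $m$.
\end{theorem}

\section{The number of simulations}\label{sec:m}

\subsection{Why the corrections are needed}

We return to the running example. In each variant below, $\theta_\star=0$,
$\theta_n=S_{n,1}$ and $\Delta=1$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] In the running example with $m=n$,
\[
\int|\widehat\pi(t\mid S_n)-N(t;0,2)|\dt t=o_p(1).
\]
No weights $w_n$ make the left side of \eqref{eq:claim} $o_p(1)$ for every
$\gamma$.
\item[(ii)] Change the model so that, for $\theta>0$, the second coordinate of
$X$ is a Student $t_5$ variable scaled to unit variance, independent of the
first. If $m\ge n$ and $\log m=o(n)$, then, in probability,
\[
\widehat g_n(n^{-1/2})/\widehat g_n(0)\to\infty,\qquad
\int_{-1}^0\widehat\pi(\theta\mid S_n)\dt\theta\to0.
\]
\item[(iii)] In the original model, take $b_\bullet=0$,
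$\pi(\theta)\propto e^\theta$ and $m=n^2$. No weights $w_n$ make
\eqref{eq:claim} hold for every $\gamma$.
\end{enumerate}
\end{proposition}

Part (i) shows that $m\to\infty$ does not ensure the limit stated in
Theorems~1 and~2 of FND. In part (ii), a Gaussian shape for $t$ would keep the
displayed ratio bounded in probability. Thus, under fourth moments alone, the
factor $e^{\rho_n/2}$ in \eqref{eq:main} cannot be replaced by one that is
subexponential in $n$. Part (iii) shows that $\eta_n$ cannot be dropped, even in
a correctly specified model.

\begin{remark}\label{rem:discard}
All three variants satisfy our assumptions and Assumptions~1--8 of FND, with
their bound on $|n\widehat\Sigma_n|$ holding with probability tending to one. One
could instead enforce that bound by setting the likelihood estimate to zero when
it fails. For small $c_1$ and large $c_2$, part (i) is unchanged.
Appendix~\ref{app:ex} verifies these statements.
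\end{remark}

\begin{remark}
The discrepancy arises in the lemma of FND that compares the two posteriors. It
replaces $\widehat\Sigma_n$ by $\Sigma_n$ inside an exponent of order $n$. It
also treats an additive error of order $1/m$ as a relative one, although the
normalizing constant is exponentially small under misspecification. Separately,
their argument for the exact posterior gives an error $o_p(1)$, which is missing
from \eqref{eq:claim}.
\end{remark}

\subsection{Light-tailed summaries}

The failure in Proposition~\ref{prop}(ii) is caused by a single outlying
simulation. When outliers are rare enough, polynomially many simulations
suffice.

\begin{corollary}\label{cor}
Replace Assumption~\ref{a:sim}(ii) by $\E\exp(c_0\|X\|)\le C$ for some $c_0>0$.
Then Theorem~\ref{thm:one} holds with $\epsilon_n=(1+\rho_n)^2/m$, provided that
this is $o_p(1)$, and Theorem~\ref{thm:two} holds with $\epsilon_n'=n^2/m$.
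\end{corollary}

\section{Discussion}\label{sec:disc}

The main qualitative finding of FND stands: the exact synthetic likelihood
posterior has a Gaussian shape near each nondegenerate mode. Under
misspecification, the simulated posterior is guaranteed to share this shape only
when $m$ is large relative to the misfit. For light-tailed summaries,
$m/n^2\to\infty$ is enough and $m=n$ is not. We have not determined the
threshold between these rates, nor whether the constant $1/2$ in
$e^{\rho_n/2}$ is optimal under fourth moments.

\appendix

\section{Proofs of main results}

The first two proofs below form the complete proof of Theorem~\ref{thm:one}.
From the second proof onward, inequalities that involve the data hold with
probability tending to one.

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The identity
\begin{equation}\label{eq:A}
(m-1)(\widehat A-I)=\sum_{i=1}^m(X_iX_i^\top-I)+I-m\overline X\,\overline X^\top
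\end{equation}
and Assumption~\ref{a:sim}(ii), which gives $\E\|\overline X\|^4\le C/m^2$, show
that $\E\|Y\|^2\le C/m$.

Let $R_u(y)=f_u(y)-f_u(0)-\nabla f_u(0)\cdot y$. On $\|y\|\le1/2$ the eigenvalues
of $I+A$ lie in $[1/2,3/2]$. There, $f_u$ and its first two derivatives are
bounded by a polynomial in $\|u\|$ times $e^{-c\|u\|^2}$, and hence by a
constant. So $|R_u(y)|\le C\|y\|^2$ on this set. For $\|y\|>1/2$ we have directly
$|R_u(y)|\le|I+A|^{-1/2}+C+C\|y\|$. In both cases,
\[
|R_u(Y)|\le C\|Y\|^2+|\widehat A|^{-1/2}\,1\{|\widehat A|<a\}.
\]
Since $\E Y=0$, we get $|\E f_u(Y)-f_u(0)|=|\E R_u(Y)|\le C/m$ for every $u$. By
\eqref{eq:std} and Assumption~\ref{a:sim}(i),
$|\widehat g_n(\theta)-g_n(\theta)|\le Cn^{d/2}/m$, while
$g_n(\theta_\star)\ge cn^{d/2}e^{-\rho_n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Assumption~\ref{a:smooth}, we may shrink $B$ so that $H_n\preceq-cI$ on $B$.
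Let $\theta_n$ maximize $g_n$ over $B$. Expanding about $\theta_\star$,
\[
0\le\frac1n\log\frac{g_n(\theta_n)}{g_n(\theta_\star)}
\le\|M_n(\theta_\star)\|\,\|\theta_n-\theta_\star\|
-\frac c2\|\theta_n-\theta_\star\|^2 .
\]
Hence $\|\theta_n-\theta_\star\|\le2\|M_n(\theta_\star)\|/c=o_p(1)$. So
$\theta_n$ is interior to $B$, and $M_n(\theta_n)=0$.

Write $\theta_t=\theta_n+t/\sqrt n$, and define
\[
h(t)=e^{-t^\top\Delta^{-1}t/2},\qquad
h_n(t)=\frac{\pi(\theta_t)g_n(\theta_t)}{\pi(\theta_n)g_n(\theta_n)},\qquad
\widehat h_n(t)=\frac{\pi(\theta_t)\widehat g_n(\theta_t)}{\pi(\theta_n)g_n(\theta_n)}.
\]
For $\theta_t\in B$, expanding about $\theta_n$ gives
\begin{equation}\label{eq:taylor}
h_n(t)=\frac{\pi(\theta_t)}{\pi(\theta_n)}
\exp\{t^\top H_n(\widetilde\theta)t/2\},
\end{equation}
with $\widetilde\theta$ between $\theta_n$ and $\theta_t$. Uniformly on
$\|t\|\le\gamma$, these three points tend to $\theta_\star$ in probability.
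Assumptions~\ref{a:smooth} and~\ref{a:prior} therefore give
$\eta_n:=\sup_{\|t\|\le\gamma}|h_n(t)-h(t)|=o_p(1)$. Next, because
$g_n(\theta_n)\ge g_n(\theta_\star)$ and $\pi(\theta_n)\ge c$,
Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:hh}
|\widehat h_n(t)-h_n(t)|\le C\epsilon_n\,\pi(\theta_t).
\end{equation}
Thus $\sup_{\|t\|\le\gamma}|\widehat h_n-h|\le\eta_n+C\epsilon_n$.

The posterior $\widehat\pi(t\mid S_n)$ is proportional to $\widehat h_n(t)$, so we
can define $w_n$ by
\[
\widehat\pi(t\mid S_n)=w_n\,N(0;0,\Delta)\,\widehat h_n(t).
\]
Since $N(t;0,\Delta)=N(0;0,\Delta)h(t)$, this proves \eqref{eq:main}. If
$\epsilon_n=o_p(1)$, integrating \eqref{eq:main} gives
$1\ge w_n\{\int_{\|t\|\le\gamma}N(t;0,\Delta)\dt t+o_p(1)\}$ for every $\gamma$.
Hence $w_n\le1+o_p(1)$, and \eqref{eq:mainint} follows from \eqref{eq:main}. For
the exact posterior, use $h_n$ in place of $\widehat h_n$.
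\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Keep the notation above, and set $h_n=\widehat h_n=0$ when $\theta_t\notin\Theta$.
For $\theta_t\in B$, \eqref{eq:taylor} gives $h_n(t)\le Ce^{-c\|t\|^2}$. By
Assumption~\ref{a:global}, $n^{-1}\log g_n\to-q/2$ uniformly in probability, and
$\inf_{\Theta\setminus B}q>q(\theta_\star)$. As
$g_n(\theta_n)\ge g_n(\theta_\star)$, it follows that
$h_n(t)\le Ce^{-cn}\pi(\theta_t)$ for $\theta_t\in\Theta\setminus B$. Also, since
$\Theta$ is bounded,
\begin{equation}\label{eq:prior}
\int_{\theta_t\in\Theta}(1+\|t\|)\pi(\theta_t)\dt t\le Cn^{(d_\theta+1)/2}.
\end{equation}
Consequently
\[
\int_{\|t\|>\gamma}(1+\|t\|)h_n(t)\dt t
\le C\int_{\|t\|>\gamma}(1+\|t\|)e^{-c\|t\|^2}\dt t+o(1),
\]
with $c$ and $C$ free of $\gamma$. Together with $\eta_n(\gamma)=o_p(1)$ for each
$\gamma$, this gives $\eta_n':=\int(1+\|t\|)|h_n-h|\dt t=o_p(1)$.

The bound \eqref{eq:hh} now holds for all $\theta_t\in\Theta$. By
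\eqref{eq:prior}, $\int(1+\|t\|)|\widehat h_n-h|\dt t\le\eta_n'+C\epsilon_n'$. In
particular $|\int\widehat h_n-\int h|$ obeys the same bound. The result follows
because $\widehat\pi(t\mid S_n)=\widehat h_n(t)/\int\widehat h_n$ and
$N(t;0,\Delta)=h(t)/\int h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On $\|t\|\le\gamma$, the expansion in \eqref{eq:taylor} gives
$g_n(\theta_t)\ge cg_n(\theta_n)\ge cg_n(\theta_\star)$. By
Assumption~\ref{a:sim}(i), the value of $u$ at $\theta_t$ then satisfies
$\|u\|^2\le\rho_n+C$. Lemma~\ref{lem:rel} below yields
$|\widehat h_n-h_n|\le Ch_n(1+\rho_n)^2/m$ on this ball. Under
Assumption~\ref{a:global}, $\|u\|^2\le Cn$ on all of $\Theta$, so the same lemma
yields $|\widehat h_n-h_n|\le Ch_nn^2/m$ everywhere. Use these bounds in place of
\eqref{eq:hh} in the two preceding proofs.
\end{proof}

\section{Auxiliary lemmas}

Neither lemma is used in the proofs of Theorems~\ref{thm:one}
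and~\ref{thm:two}. The first is needed for Corollary~\ref{cor}. The second gives
a sufficient condition for Assumption~\ref{a:sim}(iii).

\begin{lemma}\label{lem:rel}
Suppose that Assumption~\ref{a:sim}(iii) holds and $\E\exp(c_0\|X\|)\le C$. There
is $c>0$ such that $|\E f_u(Y)/f_u(0)-1|\le Cr^2/m$ whenever
$r:=1+\|u\|^2\le c\sqrt m$.
\end{lemma}

\begin{proof}
We first bound the tail of $Y$ by a standard truncation argument; see
\citet{nagaev}. Let $\xi$ be plus or minus an entry of $X$ or of $XX^\top-I$.
Then $\E\xi=0$ and $|\xi|^{1/2}\le1+\|X\|$. Put $\lambda=c_0/(2\sqrt m)$ and
$\xi'=\min(\xi,m)$, so that $\E\xi'\le0$ and $\lambda\xi'\le c_0|\xi|^{1/2}/2$.
From $e^v\le1+v+v^2e^{\max(v,0)}$ we obtain $\E e^{\lambda\xi'}\le1+C/m$. For
$0\le x\le1$, the average $\overline\xi$ of $m$ copies therefore satisfies
\[
P(\overline\xi>x)\le mP(\xi>m)+e^{-\lambda mx}(1+C/m)^m\le Ce^{-c_0\sqrt m\,x/2},
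\]
where we used $P(\xi>m)\le Ce^{-c_0\sqrt m}$. If all these averages are at most
$x$, then \eqref{eq:A} gives $\|Y\|\le C(x+1/m)$. Hence, for some $\kappa>0$,
\begin{equation}\label{eq:tail}
P(\|Y\|>x)\le Ce^{-\kappa\sqrt m\,x}\qquad(0\le x\le1/2).
\end{equation}

On $\|y\|\le1/2$, the first two derivatives of $\log f_u$ are bounded by $Cr$, so
$|R_u(y)|\le Cf_u(0)r^2\|y\|^2e^{Cr\|y\|}$. On $\|y\|>1/2$ we have
$|R_u(y)|\le Cf_u(0)r\|y\|^2+f_u(y)$, and
\[
\E\big[f_u(Y)1\{\|Y\|>1/2\}\big]\le a^{-1/2}P(\|Y\|>1/2)+e^{-m}
\le Ce^{-\kappa\sqrt m/2}.
\]
Combining these bounds,
\[
\frac{\E|R_u(Y)|}{f_u(0)}
\le Cr^2\,\E\big[\|Y\|^2e^{Cr\|Y\|}1\{\|Y\|\le1/2\}\big]
+\frac{Cr}m+Ce^{(r-\kappa\sqrt m)/2}.
\]
Choose $c$ so that $r$ and $Cr$ are at most $\kappa\sqrt m/2$. The expectation on
the right is then at most $C/m$ by \eqref{eq:tail}, and so is the last term.
\end{proof}

\begin{lemma}\label{lem:det}
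Suppose that, for some $\alpha>0$, $P(|v^\top X-x|\le\delta)\le C\delta^\alpha$
for all unit vectors $v$, all $x$ and all $\delta>0$. For every $L>0$ there is
$a>0$ such that, for large $m$,
\[
\E\big[|\widehat A|^{-1/2}\,1\{|\widehat A|<a\}\big]\le e^{-Lm}.
\]
\end{lemma}

\begin{proof}
With $\beta=\alpha/2$, the hypothesis gives $\E|v^\top X-x|^{-\beta}\le C$. Form
$k=\lfloor m/(d+1)\rfloor$ disjoint blocks of $d+1$ draws. Let $W_j$ be the matrix
of sums of squares and products of block $j$ about its own mean. For a block
$X_0,\dots,X_d$,
\[
(d+1)|W_j|=\det(X_1-X_0,\dots,X_d-X_0)^2=\prod_{i=1}^d\ell_i^2,
\]
where $\ell_i$ is the distance from $X_i$ to the affine hull of the earlier
points. That hull lies in a hyperplane, so successive conditioning gives
$\E|W_j|^{-\beta/2}\le C$.

Now $(m-1)\widehat A\succeq\sum_jW_j$. Concavity of the log determinant gives
$|\widehat A|\ge(k/m)^d\prod_j|W_j|^{1/k}$, and hence
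$\E|\widehat A|^{-\beta k/2}\le C^k$. For $\beta k\ge2$ and $a<1$, the required
expectation is at most $a^{(\beta k-1)/2}C^k\le(Ca^{\beta/4})^k$. This is at most
$e^{-Lm}$ when $a$ is small.
\end{proof}

\section{Additional details for the location model}\label{app:ex}

\subsection{Verification of assumptions}

In every variant, $\Theta=[-1,1]$, $\sqrt n(S_n-b_\bullet)\sim N(0,I)$,
$n\Sigma_n=I$, $M_n(\theta)=S_{n,1}-\theta$ and $H_n=-1$. So $\theta_\star=0$ is
the only limiting root and the only minimizer of $q$. The prior is continuous
and positive. The law of $X$ is one of at most two fixed laws. Each has finite
fourth moments and independent coordinates with bounded densities, so
Lemma~\ref{lem:det} applies with $\alpha=1$. Finally, if the same draws from each
law are used for all $\theta$, which does not affect $\widehat g_n$, the law of
large numbers gives $\sup_\theta\|n\widehat\Sigma_n(\theta)-I\|=o_p(1)$.

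\subsection{Proof of Proposition~\ref{prop}}

Suppose that $X$ is Gaussian. Then $\overline X\sim N(0,I/m)$ is independent of
$\widehat A$, and $v^\top\widehat Av$ has the law of $\|v\|^2U$, where
$U\sim\chi^2_{m-1}/(m-1)$. With $W=U+1/m$,
\begin{equation}\label{eq:mix}
\widehat g_n(\theta)/n=\E\,N(u;0,\widehat A+I/m)=\E\,N(u;0,WI).
\end{equation}
The second equality holds because both sides are continuous densities in $u$
with characteristic function $\E\exp(-W\|v\|^2/2)$. Here
$u=(-t,\sqrt nS_{n,2})^\top$. Below, $\phi$ is the standard normal density and
$G(\gamma)=\int_{-\gamma}^\gamma\phi$.

\medskip\noindent\textbf{Part (i).}
Insert the density of $U$ into \eqref{eq:mix}, with $m=n$. On its support,
$\widehat\pi(t\mid S_n)$ is proportional to $\int N(t;0,x+1/n)\,\nu_n(\mathrm dx)$.
The probability measure $\nu_n$ on $(0,\infty)$ has density proportional to
$e^{n\psi_n(x)/2}$, where
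\[
\psi_n(x)=\Big(1-\frac3n\Big)\log x-\Big(1-\frac1n\Big)x
-\frac{\log(x+1/n)}n-\frac{S_{n,2}^2}{x+1/n}.
\]
For $n\ge4$, $\psi_n$ is concave. Since $S_{n,2}^2\to2$, we have
$\psi_n'(x)\to(2-x)(1+x)/x^2$ in probability for each $x$. So, for
$0<\delta<1$, there is $c>0$ with $\psi_n'\ge c$ on $(0,2-\delta]$ and
$\psi_n'\le-c$ on $[2+\delta,\infty)$. Translating each tail by $\delta$ toward
$2$ gives $\nu_n(|x-2|>2\delta)\le2e^{-cn\delta/2}$.

The map $x\mapsto N(\cdot\,;0,x)$ is continuous in $L^1$, and the support of $t$
expands to $\mathbb R$. This proves the stated limit. If the left side of
\eqref{eq:claim} were $o_p(1)$ for every $\gamma$, then $w_n$ would converge to
$G(\gamma/\sqrt2)/G(\gamma)$ for every $\gamma$. That is impossible, since this
ratio tends to $1/\sqrt2$ as $\gamma\to0$ and to $1$ as $\gamma\to\infty$.

For Remark~\ref{rem:discard}, note that $\|u\|^2\le4n$ on $\Theta$. Restricting
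\eqref{eq:mix} to $1/2\le W\le2$ gives $\widehat g_n(\theta)/n\ge ce^{-4n}$. For
small $c_1$ and large $c_2$, simulations with $|\widehat A|\notin[c_1,c_2]$
contribute at most $2e^{-5n}$ to $\widehat g_n(\theta)/n$. This follows from
Lemma~\ref{lem:det} and Chernoff's bound for the chi-squared variable
$(m-1)\,\mathrm{tr}\,\widehat A$. Discarding them changes $\widehat g_n$ by a
factor that tends to one uniformly on $\Theta$.

\medskip\noindent\textbf{Part (ii).}
For $\theta\le0$, \eqref{eq:mix} applies. Using $W\ge1/m$, $\|u\|^2\ge n$ and
Chernoff's bound,
\begin{equation}\label{eq:upper}
\widehat g_n(\theta)\le nm\,e^{-n/4}+nP(W>2)\le e^{-cn}.
\end{equation}
For $0<\theta\le n^{-1/2}$, write the second coordinate of the first draw as
$\zeta\sqrt{nm}$. The event $1\le\zeta\le2$ has probability at least
$c(nm)^{-5/2}$. Let $D=\mathrm{diag}(1,n^{-1/2})$. Conditionally on this event,
the law of large numbers gives $D\overline X\to0$ and
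$D\widehat AD-\mathrm{diag}(1,\zeta^2)\to0$ in probability. So, with conditional
probability at least $1/2$,
\[
N(u;\overline X,\widehat A)=n^{-1/2}N(Du;D\overline X,D\widehat AD)
\ge cn^{-1/2}e^{-C\|Du\|^2}.
\]
Moreover $Du=(\sqrt n(S_{n,1}-\theta),S_{n,2})^\top=O_p(1)$ uniformly over these
$\theta$. Since $\log m=o(n)$, we obtain
$\inf_{0<\theta\le n^{-1/2}}\widehat g_n(\theta)\ge e^{-o_p(n)}$. Comparison with
\eqref{eq:upper} proves both limits.

\medskip\noindent\textbf{Part (iii).}
Here $\rho_n=O_p(1)$, and $h_n(t)=\exp(t/\sqrt n-t^2/2)$ is proportional to
$N(t;n^{-1/2},1)$. By \eqref{eq:hh}, $\widehat h_n=h_n+O_p(n^{-2})$ uniformly on
$|t|\le\gamma$. Expanding the normal integral in its mean gives
\[
\frac1{G(\gamma)}\int_{|t|\le\gamma}\widehat\pi(t\mid S_n)\dt t
=a_n\left\{1-\frac{\gamma\phi(\gamma)}{nG(\gamma)}+O_p(n^{-2})\right\},
\]
where $a_n$ does not depend on $\gamma$. By Theorem~\ref{thm:two},
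$a_n=1+o_p(1)$. The function $\gamma\phi(\gamma)/G(\gamma)$ is not constant, so
for two suitable radii the left sides differ by a term of exact order $1/n$.
Under \eqref{eq:claim}, both would equal $w_n+O_p(n^{-2})$, a contradiction.
\qed

\end{document}
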